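\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CII}{\Phi_{CII}}

\title{Four Properties Fix the Integrated Information of Closed Noisy Networks
up to a Size-Independent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal Information Integration $\CII$, due to Langer and Ay, is the KL-divergence from a system to the systems whose nodes share an exterior influence but do not act on each other. It is one of several competing measures of integrated information and has no known closed form. We study all measures that have four properties: the Markov condition for groups of nodes, the mutual information bound, monotonicity under local processing, and concavity in the input. Call a system closed if its nodes update independently given the previous state. Suppose that a closed system is stationary and that the transition probabilities of each node vary with the previous state by at most a factor $\Lambda$. We prove that all these measures then agree up to the factor $4+2\Lambda$, both with each other and with an explicit expression in conditional mutual informations. The factor depends neither on the number $n$ of nodes nor on their state spaces. For closed systems with independent inputs it is $6$, and no noise is needed. For such inputs and an arbitrary exterior influence, $\CII$ is the least information flow in a causal model that reproduces the data, up to the same factor and an additive logarithmic term. In the stationary case above, ordinary transfer entropies determine $\CII$ up to a factor of order $\Lambda\log n$, and a critical Ising model attains this order.
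\end{abstract}

\textit{keywords:} Integrated Information; Causality; Transfer Entropy; Latent Variables; Ising Model

\section{Introduction}

Integrated Information Theory asks how far the dynamics of a network exceeds the dynamics of its parts \cite{Tononi}. In the information geometric approach \cite{Ay,OTA,ATO} one chooses a family of split systems and computes the KL-divergence from the given system to this family. The answer depends on the choice. Oizumi et al.~\cite{OTA} restrict it by a Markov condition and by the requirement that the mutual information be an upper bound. These conditions leave room for many measures, and numerical comparisons show that the existing proposals can behave quite differently \cite{Kanwal,Mediano}.

Langer and Ay \cite{LA} introduced a split model with a direct causal meaning, in which each node sees only its own past and a hidden exterior influence. The resulting measure $\CII$ is a minimum over all such influences. They compute it for up to five nodes with the em-algorithm, which can stop in local minima, and they bound it from above by a ground truth value $\Phi_T$. Three questions remain. How much does the value of integrated information depend on the chosen measure? Can $\CII$ be read off from entropies, without a search over hidden variables? How closely does it reflect the true causal flow?

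We answer these questions up to a factor that does not grow with the system, provided that the input is regular. Regular inputs include all product distributions and the stationary distributions of networks with a fixed level of local noise. No assumption on mixing is made, so critical and ordered phases are covered. Theorem \ref{main} answers the first two questions for closed systems, which are those without an exterior influence. Theorem \ref{ground} answers the third for an arbitrary exterior influence. The upper bounds available from Reference \cite{LA}, namely $\Phi_T$ and the mutual information, can exceed $\CII$ by a factor $n$ or more. Section \ref{relations} shows that neither hypothesis of Theorem \ref{main} can be dropped. In Section \ref{comparison} we determine how much is lost by using only ordinary transfer entropies.

Several ingredients come from earlier work. Averages over bipartitions appear in neural complexity \cite{TSE}. Randomizing a part of a system in order to measure causal effects is the idea behind effective information \cite{TS} and information flow \cite{AP}. The split model of $\CII$ is Bell's local model \cite{Bell}, and the divergence from it is known as the statistical strength of a Bell test \cite{vDGG}. For two parties, nonlocality is related to communication and to causal influence in References \cite{MW,Chaves}. Our proof conditions on a random set of nodes, a device used to approximate distributions by mixtures of products \cite{RT,Austin} and to analyze direct product tests \cite{IKW,DLN}. Those results allow an error on a small fraction of the coordinates. A comparison of divergences by a constant factor leaves no room for such an error, and here the inputs may also be strongly dependent.

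\subsection{Integrated Information Measures}

A \emph{system} is a distribution $P(x,y)=\pi(x)K(y|x)$ of an input $X=(X_1,\dots,X_n)$ and an output $Y=(Y_1,\dots,Y_n)$. All state spaces are finite, zero probabilities are allowed, and logarithms are natural. The system is \emph{closed} if
\[
K(y|x)=\prod_{i=1}^n K_i(y_i|x),
\]
and it is \emph{stationary} if $X$ and $Y$ have the same distribution. For $S\subseteq[n]=\{1,\dots,n\}$ we write $X_S=(X_i)_{i\in S}$. The transfer entropy \cite{Schreiber} into $S$ is
\[
t(S)=I(Y_S;X\mid X_S)=H(Y_S|X_S)-H(Y_S|X).
\]
The average over all $2^n$ sets $S$ is denoted by $\E_S$ or by a bar, as in $\bar t=\E_S\,t(S)$.

\begin{Definition}[Causal Information Integration \cite{LA}]
A kernel is \emph{split} if it has the form $Q(y|x)=\sum_w Q(w)\prod_i Q_i(y_i|x_i,w)$ for some finite set of states $w$. We set
\begin{equation}\label{defCII}
\CII=\min_{Q\text{ split}}\ \sum_x\pi(x)\,D\big(K(\cdot|x)\,\|\,Q(\cdot|x)\big).
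\end{equation}
\end{Definition}

Every kernel is a mixture of maps. Hence the split kernels are the convex hull of the \emph{local maps} $f(x)=(f_1(x_1),\dots,f_n(x_n))$, and the minimum is attained. Reference \cite{LA} also minimizes over the input distribution of the split system, but the optimal choice is $\pi$.

A \emph{measure} $\Phi$ assigns a number to every system with $n$ nodes. We call it \emph{admissible} if it has the following four properties.

\begin{Property}[Markov condition for groups]\label{P1}
$\Phi\ge t(S)$ for every $S\subseteq[n]$.
\end{Property}

\begin{Property}[Upper bound]\label{P2}
$\Phi\le I(X;Y)$.
\end{Property}

\begin{Property}[Local processing]\label{P3}
Replacing each $Y_i$ by a function of $(X_i,Y_i)$ does not increase $\Phi$.
\end{Property}

\begin{Property}[Concavity]\label{P4}
For a fixed kernel $K$, the value of $\Phi$ is concave in $\pi$.
\end{Property}

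Property \ref{P2} is postulated in References \cite{OTA,LA}. Property \ref{P1} extends their Markov condition from single nodes to groups. The last two properties are added here. Property \ref{P3} says that a computation inside a node integrates nothing, and Property \ref{P4} is automatic for measures defined by projection to a class of kernels.

Indeed, replace the split kernels in (\ref{defCII}) by any class $\mathcal M$, taking an infimum. Suppose that $Q(y_S|x)$ depends only on $x_S$ for all $Q\in\mathcal M$ and all $S$, that $\mathcal M$ contains the constant kernels, and that it is closed under local processing. Then the resulting measure is admissible. Properties \ref{P1} and \ref{P3} follow by data processing, Property \ref{P2} by choosing $Q(y|x)=P(y)$, and Property \ref{P4} because an infimum of linear functions is concave. This applies to $\CII$, and also to the version in which the nodes share a quantum state. The largest such class consists of all kernels that satisfy the first condition, the no-signalling kernels. We denote its measure by $\Phi_{NS}$.

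The measure $\Phi_{CIS}$ of References \cite{OTA,LA} imposes the first condition only for $|S|=1$. It equals $\Phi_{NS}$ for $n=2$, but it cannot grow with $n$. To see this, let all outputs take values in $\mathbb Z_q$. The kernel $Q(y|x)=q^{-1}\sum_{c}K(y+(c,\dots,c)\,|\,x)$ has uniform one-node marginals and satisfies $Q\ge K/q$, so $\Phi_{CIS}\le\log q$. This is why Property \ref{P1} is stated for groups.

\section{The Size of Causal Information Integration}

We first note that a hidden variable may be allowed to depend on the input, if this dependence is paid for. This is a standard variational argument, compare Reference \cite{Grudka}. All proofs omitted in this section are given in Appendix \ref{proofs}.

\begin{Lemma}\label{var}
The following holds for every system.
\begin{itemize}
\item[(a)] Every finite random variable $U$ that is jointly distributed with $(X,Y)$ satisfies
\[
\CII\le I(X;U)+\sum_i H(Y_i|X_i,U)-H(Y|X,U).
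\]
\item[(b)] There is a random local map $F=(F_1,\dots,F_n)$ with $Y=F(X)$ and $I(X;F)\le\CII$.
\end{itemize}
\end{Lemma}

\begin{Proposition}\label{largest}
Every admissible measure satisfies $\Phi\le\CII$ on every system.
\end{Proposition}

\begin{proof}
Take $F$ from Lemma \ref{var} and regard $F_i$ as the output of node $i$. By Property \ref{P2}, the system $(X,F)$ has measure at most $I(X;F)\le\CII$. Since $Y_i=F_i(X_i)$, Property \ref{P3} gives the claim.
\end{proof}

\subsection{Closed Systems}

\begin{Definition}[Regular input]
Let $\Lambda\ge1$. The input is \emph{$\Lambda$-regular} if there is a finite random variable $G$ such that $X_1,\dots,X_n$ are independent given $G$ and
\[
P(X_i=a\,|\,G=g)\le\Lambda\,P(X_i=a\,|\,G=g')
\]
for all $i,a$ and all values $g,g'$ of positive probability. A closed system is \emph{$\Lambda$-bounded} if $K_i(a|x)\le\Lambda K_i(a|x')$ for all $i,a,x,x'$.
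\end{Definition}

Independent inputs are $1$-regular. A stationary $\Lambda$-bounded system has a $\Lambda$-regular input, with $G$ the state one step before $X$. For instance, the Ising models used in Reference \cite{LA},
\begin{equation}\label{ising}
K_j(y_j|x)=\frac{1}{1+\exp(-2\beta y_j\sum_i v_{ij}x_i)},\qquad x_i,y_j\in\{-1,1\},
\end{equation}
are $\Lambda$-bounded with $\Lambda=\exp(2\beta\max_j\sum_i|v_{ij}|)$.

In a regular input some nodes have forgotten $G$. We single them out by Doeblin's splitting. Put $\nu_i(a)=\min_g P(X_i=a|G=g)$. Given $(G,X,Y)$, include the nodes in a set $R$ independently, node $i$ with probability
\begin{equation}\label{mark}
\frac{\nu_i(X_i)}{P(X_i\,|\,G)}\ \ge\ \frac1\Lambda .
\end{equation}
We call the nodes in $R$ \emph{reset}, and we record only what happens at these nodes:
\begin{equation}\label{record}
(O_i,\tilde Y_i)=\begin{cases}(X_i,Y_i),& i\in R,\\ (*,*),& i\notin R.\end{cases}
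\end{equation}
Given $G$, the pairs $(X_i,O_i)$ are independent, and $P(O_i=a|G)=\nu_i(a)$ does not depend on $G$. Therefore
\begin{equation}\label{indep}
O_S\text{ is independent of }X_{S^c}\quad\text{for every }S.
\end{equation}
In this sense the noise of the network performs a randomized experiment on the reset nodes.

\begin{Definition}[Reset transfer entropy]
For $S\subseteq[n]$ let $r(S)=I(\tilde Y_S;X\mid O_S)$.
\end{Definition}

This is the transfer entropy into the reset nodes of $S$, when it is known which nodes these are. For independent inputs we take $G$ constant, so that $R=[n]$ and $r=t$.

\begin{Theorem}\label{main}
Consider a closed system with a $\Lambda$-regular input. Every admissible measure $\Phi$ satisfies
\[
\max_S\max\{t(S),r(S)\}\ \le\ \Phi\ \le\ \CII\ \le\ 2\bar t+2(1+\Lambda)\bar r\ \le\ (4+2\Lambda)\,\Phi .
\]
In particular, every closed system with independent inputs satisfies $\bar t\le\Phi\le\CII\le6\,\bar t$.
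\end{Theorem}

Thus every admissible measure lies between $\max\{\bar t,\bar r\}$ and $4+2\Lambda$ times this value. The constant $6$ cannot be replaced by a number below $4$. For two independent fair bits with $Y_1=X_2$ and constant $Y_2$, we have $\CII=\log2$ and $\bar t=\frac14\log2$.

The main step is the following inequality. In its proof, the record (\ref{record}) of one half of the network serves as the exterior influence for the other half.

\begin{Proposition}\label{core}
Consider a closed system with any input. Let $R\subseteq[n]$ be a random set that is independent of $Y$ given $X$ and satisfies $P(i\in R\mid X,R\setminus\{i\})\ge1/\Lambda$ almost surely for all $i$. Define $O$, $\tilde Y$ and $r$ from $R$ as above. Then
\[
\CII\le2\bar t+2(1+\Lambda)\bar r+2\,\E_S\,I(O_S;X_{S^c}).
\]
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Property \ref{P1} gives $t(S)\le\Phi$. Now fix $S$, and let $\pi_B$ be the distribution of $X$ given $S\cap R=B$. Given this event, $(X,Y)$ is the system $P_B(x,y)=\pi_B(x)K(y|x)$. The variable $O_S$ consists of the set $B$ and the values $X_B$. Hence Properties \ref{P1} and \ref{P4} yield
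\begin{equation}\label{lower}
r(S)=\sum_B P(S\cap R=B)\,t_{P_B}(B)\le\sum_B P(S\cap R=B)\,\Phi(P_B)\le\Phi(P).
\end{equation}
This proves the first and the last inequality, and it does not use that the system is closed. The second inequality is Proposition \ref{largest}. The third follows from Proposition \ref{core}, whose hypothesis holds by (\ref{mark}) and whose last term vanishes by (\ref{indep}).
\end{proof}

It is not necessary to evaluate all $2^n$ bipartitions.

\begin{Corollary}\label{cuts}
Consider a closed system with a $\Lambda$-regular input, and put $V(S)=2t(S)+2(1+\Lambda)r(S)$. If $S_1,\dots,S_k$ are independent and uniform, then
\[
\tfrac12\CII\le\max_jV(S_j)\le(4+2\Lambda)\CII
\]
with probability at least $1-e^{-k/(8+4\Lambda)}$.
\end{Corollary}

\begin{proof}
By Theorem \ref{main}, $V\le(4+2\Lambda)\CII$ and $\E_SV\ge\CII$. So each draw satisfies $V\ge\frac12\CII$ with probability at least $1/(8+4\Lambda)$.
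\end{proof}

For a deterministic system $Y=g(X)$, Jensen's inequality in (\ref{defCII}) gives
\begin{equation}\label{agree}
\CII\ge-\log\max_{f\text{ local}}P\big(f(X)=g(X)\big).
\end{equation}
Theorem \ref{main} therefore contains a statement about arbitrary maps between product sets.

\begin{Corollary}
Let $X_1,\dots,X_n$ be independent and let $g$ be any map into a product of $n$ finite sets. Then some local map $f$ satisfies
\[
P\big(g(X)=f(X)\big)\ge\exp\big(-6\,\E_S\,H(g(X)_S\mid X_S)\big).
\]
\end{Corollary}

The direct product theorems of References \cite{IKW,DLN} start from collision probabilities and give agreement in most coordinates. Here the hypothesis is an entropy bound, which is stronger, and the agreement holds in all coordinates at once. The linear analogue is known: if all submatrices with disjoint row and column sets have small rank, then the matrix has small rank after a change of its diagonal \cite{Karam}.

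\subsection{Ground Truth}

We now allow an arbitrary kernel $K$. As in Reference \cite{LA}, a \emph{ground truth} is a finite variable $W$, independent of $X$, such that $Y_1,\dots,Y_n$ are independent given $(X,W)$. We take $(W,Y)$ to be independent of $(G,R)$ given $X$. The true flows are
\[
t_W(S)=I(Y_S;X|X_S,W),\qquad r_W(S)=I(\tilde Y_S;X|O_S,W),
\]
and $\Theta(W)$ denotes the largest of these numbers over all $S$.

Langer and Ay prove $\CII\le\Phi_T=\sum_it_W(\{i\})$. This bound has no converse that is independent of $n$. If every $Y_i$ is the parity of $n\ge2$ independent fair bits $X_1,\dots,X_n$, then $\CII\le\log2$, whereas $t_W(\{i\})\ge t(\{i\})=\log 2$ for every ground truth. For $\Theta$ there are bounds in both directions.

\begin{Theorem}\label{ground}
Consider a system with a $\Lambda$-regular input and an arbitrary kernel.
\begin{itemize}
\item[(a)] Every ground truth satisfies $\CII\le(4+2\Lambda)\,\Theta(W)$.
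\item[(b)] Some ground truth satisfies $\Theta(W)\le\CII+\log(1+\CII)+4$.
\item[(c)] For every ground truth and every admissible measure,
\[
\Phi\le\CII\le(4+2\Lambda)\big(\Phi+I(Y;W|X)\big).
\]
\end{itemize}
\end{Theorem}

Parts (a) and (b) give the value of $\CII$ a causal meaning. Within the stated bounds, it is the flow into a group of nodes that every explanation of the data must contain. Part (c) shows that Theorem \ref{main} is stable under a weak exterior influence.

\subsection{Relationships between the measures without the hypotheses}\label{relations}

\begin{Example}[An exterior influence]
Let $X_1,X_2,Y_1$ be independent fair bits and $Y_2=Y_1+X_1X_2 \bmod 2$. This is the box of Popescu and Rohrlich \cite{PR}, and it has $\Phi_{NS}=\Phi_{CIS}=0$. A local map satisfies the defining relation on at most three of the four inputs, so $\CII\ge\log\frac43$. Hence Theorem \ref{main} needs the system to be closed. The gap survives a small amount of uniform noise. The strict inclusion of split models conjectured in Reference \cite{LA} is therefore an instance of Bell's theorem \cite{Bell}.
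\end{Example}

\begin{Example}[An input without noise]
Let $\Phi_0$ be the supremum of $\sum_j\alpha_j\max_St_{P_j}(S)$ over all finite convex decompositions $\pi=\sum_j\alpha_j\pi_j$, where $P_j(x,y)=\pi_j(x)K(y|x)$. Properties \ref{P1} and \ref{P4} hold by construction. Property \ref{P2} holds because $t(S)\le I(X;Y)$ and the mutual information is concave in $\pi$. Property \ref{P3} is inherited from $t$. So $\Phi_0$ is admissible.

Take a prime $q\ge n2^n$, let $(a,b)$ be uniform on $\mathbb F_q^2$, and put $X_i=a+ib$ and $Y=g(X)\in\{0,1\}^n$. Any two coordinates determine $X$. For every input supported on these $q^2$ points we thus have $t(S)=0$ if $|S|\ge2$, and so $\Phi_0\le\log2$.

Now choose the values of $g$ independently and uniformly. A fixed local map agrees with $g$ on a binomial number of points, with mean $\mu=q^22^{-n}\ge qn$. By the Chernoff bound this number exceeds $e^2\mu$ with probability at most $e^{-e^2\mu}<2^{-qn}$. There are $2^{qn}$ local maps, so by (\ref{agree}) some $g$ has $\CII\ge n\log2-2$. Without an assumption on the input, two admissible measures of a closed system can therefore differ by a factor of order $n$.
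\end{Example}

\subsection{Comparison with Ordinary Transfer Entropy}\label{comparison}

For independent inputs Theorem \ref{main} uses only $t$. In the stationary case $r$ can be removed at the cost of a logarithm.

\begin{Theorem}\label{logn}
Every closed, stationary, $\Lambda$-bounded system with $n\ge2$ nodes satisfies
\[
\max_St(S)\le\CII\le32\,\Lambda\,(1+\log n)\max_St(S).
\]
\end{Theorem}

\subsubsection{Ising Model}

Consider the model (\ref{ising}) with a self-coupling $J>0$ and a uniform coupling,
\begin{equation}\label{weights}
\beta v_{ij}=J\,\mathbf 1_{i=j}+\frac bn,\qquad b=\frac1{1+\tanh J}.
\end{equation}
This value of $b$ is critical, in the sense that the quadratic term of the free energy vanishes. With $\eta=e^{-2J}$, the model is $\Lambda$-bounded for $\Lambda=e^2/\eta$. We take the stationary input and let $G$ be the preceding state.

\begin{Theorem}\label{critical}
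There are absolute constants $J_0$, $A_0>1$ and $C$ with the following property. If $J\ge J_0$ and $A=\eta\sqrt n\ge A_0$, then the stationary Ising model (\ref{weights}) satisfies
\[
\max_St(S)\le C\eta,\qquad\max_Sr(S)\le C\eta A,\qquad\CII\ge\tfrac14\log A .
\]
\end{Theorem}

\subsubsection{Results}

First choose $n$ such that $A_0\le A\le2A_0$. Then $\CII$ is bounded below by a positive constant, while $t$ and $r$ are $O(1/\Lambda)$. So any bound of $\CII$ by a multiple of $\bar t+\bar r$ needs a factor of order $\Lambda$, as in Theorem \ref{main}.

Next let $n\ge\max\{\eta^{-4},A_0^4\}$. Then $A\ge n^{1/4}$, so $\CII\ge\frac1{16}\log n$, while $t$ is $O(1/\Lambda)$. In this range the factor $\Lambda\log n$ in Theorem \ref{logn} is optimal up to an absolute constant.

Finally fix $J\ge J_0$ and let $n\to\infty$. By Theorems \ref{main} and \ref{critical}, every admissible measure diverges. If instead the nodes are merged into two blocks $S$ and $S^c$, the stochastic interaction \cite{Ay} between the blocks is $t(S)+t(S^c)\le2C\eta$. This also bounds $\CII$ and $\Phi_{CIS}$ of the two-block system. So these measures do not detect the divergence on any bipartition. A divergence at critical points was found earlier by Aguilera and Di Paolo \cite{ADP}, for a different measure based on the Wasserstein distance and on long time lags.

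\section{Discussion}

The postulates of integrated information do not single out one measure. We have shown that, in the form of Properties \ref{P1}--\ref{P4}, they fix its value for closed systems with $\Lambda$-regular inputs up to the factor $4+2\Lambda$. Along any family of such systems with bounded $\Lambda$, all admissible measures have the same order of growth. In particular, a quantum or no-signalling exterior influence in the split model lowers $\CII$ by at most this factor. For systems that are not closed, Theorem \ref{ground} gives a reason to prefer $\CII$, since it tracks the least flow that a classical causal explanation requires.

The results concern one time step and a fixed partition into nodes. They say nothing about measures that violate one of the four properties. Corollary \ref{cuts} removes the search over hidden variables and over bipartitions, but the remaining entropies can still be expensive to compute. Two questions stay open. The best constant for independent inputs lies between $4$ and $6$. Also, the factor $\Lambda$ is necessary in our formula, but we have not shown that two admissible measures of a stationary system can differ by that much.

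\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{var}]
(a) Put $Q(x,y,u)=\pi(x)P(u)\prod_iP(y_i|x_i,u)$, where conditional distributions on null events are chosen arbitrarily. The divergence of $P(x,y,u)$ from $Q$ is
\[
\E\log\frac{P(U|X)\,P(Y|X,U)}{P(U)\prod_iP(Y_i|X_i,U)},
\]
which is the right-hand side of the claim. Summing over $u$ does not increase the divergence and turns $Q$ into $\pi$ times a split kernel.

(b) Write an optimal kernel as $Q(y|x)=\sum_f\lambda(f)\mathbf 1_{f(x)=y}$, with $f$ ranging over the local maps. Given $(X,Y)$, let $F=f$ with probability $\lambda(f)\mathbf 1_{f(X)=Y}/Q(Y|X)$. Then $Y=F(X)$ and
\[
I(X;F)\le\E\log\frac{P(F|X)}{\lambda(F)}=\E\log\frac{K(Y|X)}{Q(Y|X)}=\CII .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Let $\phi(S)$ be the value of $\CII$ for the marginal system $(X_S,Y_S)$, with $\phi(\emptyset)=0$. Write $U_S=(O_S,\tilde Y_S)$. We use repeatedly that, given $(X,R)$, the $Y_i$ are independent with distributions $K_i(\cdot|X)$.

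\emph{Step 1: cutting the system.} The product of optimal split kernels for the marginal systems on $S$ and $S^c$ is split. Inserting it into (\ref{defCII}) gives
\[
\CII\le\phi(S)+H(Y_S|X_S)+\phi(S^c)+H(Y_{S^c}|X_{S^c})-H(Y|X).
\]
Since $H(Y|X)=H(Y_S|X)+H(Y_{S^c}|X)$, the right-hand side equals $\phi(S)+\phi(S^c)+t(S)+t(S^c)$. Averaging yields
\begin{equation}\label{s1}
\CII\le2\bar t+2\,\E_S\,\phi(S^c).
\end{equation}

\emph{Step 2: one half as the exterior influence of the other.} We apply Lemma \ref{var}(a) to the marginal system on $S^c$ with $U=U_S$. The chain rule gives $I(X_{S^c};U_S)\le I(X_{S^c};O_S)+r(S)$. Moreover,
\[
H(Y_{S^c}|X_{S^c},U_S)\ge H(Y_{S^c}|X,U_S)=\sum_{i\notin S}H(Y_i|X).
\]
With $e_i(S)=H(Y_i|X_i,U_S)-H(Y_i|X)$ we obtain
\begin{equation}\label{s2}
\phi(S^c)\le I(O_S;X_{S^c})+r(S)+\sum_{i\notin S}e_i(S).
\end{equation}

\emph{Step 3: passing to a reset node.} Fix $i\notin S$. The variable $U_S$ is a function of $(X,R\setminus\{i\},Y)$, and $Y$ is independent of $R$ given $X$. Hence
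\begin{equation}\label{dom}
P(i\in R\mid X,U_S)\ge1/\Lambda.
\end{equation}
Let $k(\cdot|a,u)$ be the distribution of $Y_i$ given $O_i=a$ and $U_S=u$. By (\ref{dom}) it is defined whenever $P(X_i=a,U_S=u)>0$. Put
\[
\Delta=D\big(K_i(\cdot|X)\,\|\,k(\cdot|X_i,U_S)\big),
\]
a nonnegative function of $(X,U_S)$. Cross entropy is at least entropy, so $e_i(S)\le\E\Delta$. Together with (\ref{dom}) this gives
\begin{equation}\label{s3}
e_i(S)\le\Lambda\,\E[\mathbf 1_{i\in R}\,\Delta]=\Lambda\,d_i(S),\qquad\text{where }d_i(S)=I(\tilde Y_i;X\mid O_i,U_S).
\end{equation}
The equality holds because $\tilde Y_i$ is constant when $O_i=*$, while $(O_i,\tilde Y_i)=(X_i,Y_i)$ otherwise.

\emph{Step 4: moving the node across the cut.} The map $(S,i)\mapsto(S\cup\{i\},i)$ is a bijection from the pairs with $i\notin S$ to the pairs with $i\in S$. Therefore
\[
\E_S\sum_{i\notin S}d_i(S)=\E_S\sum_{i\in S}d_i(S\setminus\{i\}).
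\]
The variables $\tilde Y_i$, $i\in S$, are independent given $(X,O_S)$. So for $i\in S$,
\[
d_i(S\setminus\{i\})=H(\tilde Y_i\mid O_S,\tilde Y_{S\setminus\{i\}})-H(\tilde Y_i\mid X,O_S).
\]
By the chain rule the first terms sum to at most $H(\tilde Y_S|O_S)$, which is Han's inequality \cite{Han}. The second terms sum to $H(\tilde Y_S|X,O_S)$. Hence $\sum_{i\in S}d_i(S\setminus\{i\})\le r(S)$, and (\ref{s3}) gives
\[
\E_S\sum_{i\notin S}e_i(S)\le\Lambda\bar r .
\]
Inserting this into the average of (\ref{s2}), and the result into (\ref{s1}), proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ground}]
(a) The variable $W$ is independent of $(G,X,R)$. Given $W=w$ we thus have a closed system $P_w$ with the same regular input. Mixing optimal split kernels of the $P_w$ and using the joint convexity of the divergence gives $\CII(P)\le\sum_wP(w)\CII(P_w)$. By Theorem \ref{main} this is at most $2\bar t_W+2(1+\Lambda)\bar r_W\le(4+2\Lambda)\Theta(W)$.

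(b) We use the strong functional representation lemma \cite[Theorem 1 and equation (1)]{LEG}. It states that for finite random variables $X,F$ there is a finite $W$, independent of $X$, such that $F$ is a function of $(X,W)$ and, in bits,
\[
H(F|W)\le I(X;F)+\log_2(1+I(X;F))+4 .
\]
In natural units this implies $H(F|W)\le I(X;F)+\log(1+I(X;F))+4$, because $4\log2-\log\log2<4$. Apply it to the map $F$ of Lemma \ref{var}(b). Then $Y=F(X)$ is a function of $(X,W)$, so $W$ is a ground truth. Further, $Y_S$ is a function of $(F,X_S)$ and $\tilde Y_S$ is a function of $(F,O_S)$. Hence $t_W(S)$ and $r_W(S)$ are at most $H(F|W)$.

(c) By the chain rule,
\[
t_W(S)\le I(Y_S;X,W|X_S)\le t(S)+I(Y;W|X).
\]
In the same way $r_W(S)\le r(S)+I(Y;W|X,O_S)=r(S)+I(Y;W|X)$. Property \ref{P1} and (\ref{lower}) now give $\Theta(W)\le\Phi+I(Y;W|X)$. The claim follows from (a) and Proposition \ref{largest}.
\end{proof}

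\begin{proof}[Proof of Theorem \ref{logn}]
The lower bound is Property \ref{P1}. Write $t_*=\max_St(S)$. Proposition \ref{core} applies to $R=[n]$ with constant $1$ and gives
\begin{equation}\label{plain}
\CII\le6t_*+2\,\E_S\,I(X_S;X_{S^c}).
\end{equation}
We bound the last term by treating a part of the noise as an erasure, a standard device for strong data processing inequalities \cite{PW}.

Put $\varepsilon=1/(2\Lambda)$. The measure $\min_xK_i(\cdot|x)$ has mass at least $1/\Lambda$. Let $\mu_i$ be its normalization. Then
\[
K_i=(1-\varepsilon)K_i'+\varepsilon\mu_i\qquad\text{for a kernel }K_i'\text{ with }(1-\varepsilon)K_i'\ge\varepsilon\mu_i .
\]
Let $Y'$ be the output of $\prod_iK_i'$ on the input $X$, and let $t'$ be its transfer entropy. Let $L$ contain each node independently with probability $1-\varepsilon$. We realize $Y$ by setting $Y_i=Y_i'$ for $i\in L$ and drawing $Y_i$ independently from $\mu_i$ otherwise.

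\emph{Step 1: $t'\le4t$.} Taylor's formula gives
\[
D(p\|q)=\int_0^1(1-u)\sum_a\frac{(p(a)-q(a))^2}{up(a)+(1-u)q(a)}\,du .
\]
Let $p',q'$ be mixtures of rows of $K_i'$, and let $p,q$ be the same mixtures of rows of $K_i$. Then $p-q=(1-\varepsilon)(p'-q')$, $p\le2(1-\varepsilon)p'$ and $q\le2(1-\varepsilon)q'$. So $D(p\|q)\ge\frac{1-\varepsilon}2D(p'\|q')\ge\frac14D(p'\|q')$. With $S_i=\{j\in S:j<i\}$ we get
\[
t(S)=\sum_{i\in S}I(Y_i;X|X_S,Y_{S_i})\ge\sum_{i\in S}I(Y_i;X|X_S,Y'_{S_i})\ge\frac14\sum_{i\in S}I(Y_i';X|X_S,Y'_{S_i})=\frac{t'(S)}4 .
\]
For the first inequality, note that both terms are a conditional entropy of $Y_i$ minus $H(Y_i|X)$, and that $Y_{S_i}$ arises from $Y'_{S_i}$ by independent noise. The second is the divergence bound, applied for each value of $(X,Y'_{S_i})$.

\emph{Step 2: going back in time.} Let $S,T$ be disjoint. Since $H(Y'_{S\cup T}|X_{S\cup T})\ge H(Y'_S|X)+H(Y'_T|X)$,
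\[
I(Y'_S;Y'_T)\le I(X_S,Y'_S;X_T,Y'_T)\le I(X_S;X_T)+t'(S)+t'(T).
\]
The sets $S\cap L$ and $T\cap L$ are independent of each other and of $Y'$. By data processing, $I(Y_S;Y_T)\le\E_L\,I(Y'_{S\cap L};Y'_{T\cap L})$, where the information on the right is computed for fixed $L$. Stationarity and Step 1 now give
\begin{equation}\label{back}
I(X_S;X_T)=I(Y_S;Y_T)\le\E_L\big[I(X_{S\cap L};X_{T\cap L})+4t(S\cap L)+4t(T\cap L)\big].
\end{equation}

\emph{Step 3: iteration.} For $p\le\frac12$, assign each node independently to $S$ with probability $p$, to $T$ with probability $p$, and to neither otherwise. Let $M(p)$ be the mean of $I(X_S;X_T)$. As $t(\emptyset)=0$, the mean of $t(S)$ is at most $t_*\min\{1,np\}$. Averaging (\ref{back}) gives
\[
M(p)\le M((1-\varepsilon)p)+8t_*\min\{1,n(1-\varepsilon)p\}.
\]
Since $M(p)\to0$ as $p\to0$, it follows that
\[
M(\tfrac12)\le8t_*\sum_{j\ge1}\min\{1,\tfrac n2e^{-\varepsilon j}\}\le8t_*\int_0^\infty\min\{1,\tfrac n2e^{-\varepsilon u}\}\,du=16\Lambda\big(1+\log\tfrac n2\big)t_* .
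\]
We insert this into (\ref{plain}) and use $6\le32\Lambda\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Note that $n\ge A^2$ is large. Let $m=m(x)=\frac1n\sum_ix_i$ and $h_i(x)=Jx_i+bm$, so that $K_i(y_i|x)=e^{y_ih_i}/(2\cosh h_i)$. We have $\frac12<b<1$.

\emph{Step 1: the stationary distribution.} The sum $\sum_iy_ih_i(x)$ is symmetric in $x$ and $y$. By detailed balance, $\pi(x)\propto\prod_i\cosh h_i(x)\propto e^{n\Gamma(m)}$, where
\[
\Gamma(m)=\tfrac{1+m}2\,\ell(bm)+\tfrac{1-m}2\,\ell(-bm),\qquad
\ell(u)=\log\frac{\cosh(J+u)}{\cosh J}=u+\log\frac{1+\eta e^{-2u}}{1+\eta}.
\]
In particular $\pi$ is exchangeable. The function $\Gamma$ is even, $\Gamma(0)=0$, and
\[
\Gamma''(0)=2b\tanh J+b^2(1-\tanh^2J)=1 .
\]
The linear part of $\ell$ contributes $bm^2$ to $\Gamma$, so $|\Gamma^{(4)}|\le C\eta$ on $[-1,1]$. Hence $|\Gamma(m)-m^2/2|\le C\eta m^4$.

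Put $\Xi(s)=\sum_{k\ge1}s^{2k}/(2k(2k-1))$. By Stirling's formula, the number of states with a given value $m=s$ is $2^ne^{-n\Xi(s)}$ times a factor that is at most $1$ and lies between $c/\sqrt n$ and $C/\sqrt n$ for $|s|\le\frac12$. Since $s^4/12\le\Xi(s)-s^2/2\le s^4/5$, a large $J_0$ ensures
\[
s^4/24\le\Xi(s)-\Gamma(s)\le s^4/4\qquad\text{for }|s|\le1 .
\]
The values $|s|\le n^{-1/4}$ contribute at least $c\,2^nn^{1/4}$ to $\sum_xe^{n\Gamma(m(x))}$. Consequently
\begin{equation}\label{spread}
\pi(m=s)\le Cn^{-3/4}e^{-ns^4/24}\ \text{ for }|s|\le\tfrac12,\qquad\pi(|m|>\tfrac12)\le Cne^{-n/384}.
\end{equation}
Summing these bounds gives $\E\,m^4\le C/n$.

\emph{Step 2: the flows.} For $s\in[-1,1]$ let $K_i^s(\cdot|x_i)$ be the kernel with field $Jx_i+bs$. All fields between this one and $h_i$ have modulus at least $J-1$, and there the second derivative of $\log\cosh$ is at most $C\eta$. Thus
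\[
D\big(K_i(\cdot|x)\,\|\,K_i^s(\cdot|x_i)\big)\le C\eta\,(m-s)^2 .
\]
A conditional mutual information is at most the mean divergence from any kernel that uses only the conditioning variables. For $t(S)$ with $S\neq\emptyset$ we take $s=m_S$, the mean of $X_S$. Given $m$, this is the mean of a sample without replacement, so $\E(m-m_S)^2\le1/|S|$. Summing over $i\in S$ gives $t(S)\le C\eta$.

For $r(S)$ we take $s=0$. The number $|R|$ is binomial with success probability $2/(1+e^{2(J+b)})\le2\eta$, and $\eta n\ge1$. By the Cauchy--Schwarz inequality,
\[
r(S)\le C\eta\,\E\big[|R|\,m^2\big]\le C\eta\cdot\eta n\cdot n^{-1/2}=C\eta A .
\]

\emph{Step 3: a test that split kernels fail.} Let $N=\{i:x_i=-1\}$, so that $|N|\ge n/4$ when $|m|\le\frac12$. Let $\hat p(x,y)$ be the fraction of $i\in N$ with $y_i=1$. Under $K$ these events are independent given $x$, each with probability $p(m)=1/(1+e^{2J-2bm})$. On $[-1,1]$ we have $p\le C\eta$ and $p'\ge c\eta$. Put
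\[
\sigma=\eta\,n^{-1/4}A^{-1/3},\qquad\mathcal A=\{(x,y):|m|\le\tfrac12,\ |\hat p-p(m)|\le\sigma\}.
\]
Then $\eta/(n\sigma^2)=A^{-1/3}$ and $1/(n\sigma)\le A^{-1/3}$. Chebyshev's inequality and (\ref{spread}) give $P(\mathcal A)\ge1-CA^{-1/3}$.

Now let $y=f(x)$ for a local map $f$, and let $\alpha$ be the fraction of all nodes with $f_i(-1)=1$. Condition on a value of $m$ with $|m|\le\frac12$. Then $N$ is a uniform set of fixed size, so $\hat p$ has mean $\alpha$ and variance at most $4\alpha/n$. Put $d=|\alpha-p(m)|$. If $d>2\sigma$, the event $\mathcal A$ forces $|\hat p-\alpha|\ge d/2$, which has conditional probability at most
\[
\frac{16\alpha}{nd^2}\le\frac{16(d+C\eta)}{nd^2}\le CA^{-1/3}.
\]
The values of $m$ with $d\le2\sigma$ lie in an interval of length $C\sigma/\eta$. There are at most $Cn^{3/4}A^{-1/3}$ of them, and by (\ref{spread}) those with $|m|\le\frac12$ have total probability at most $CA^{-1/3}$.

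Hence $\mathcal A$ has probability at most $CA^{-1/3}$ under the input $\pi$ and any local map, and therefore under any split kernel. Data processing for the indicator of $\mathcal A$ yields
\[
\CII\ge\big(1-CA^{-1/3}\big)\log\frac{A^{1/3}}C-\log2\ge\tfrac14\log A
\]
when $A_0$ is large enough.
\end{proof}

\end{document}
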